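# A SHORT PROOF OF THE GOLUB–YE CONVERGENCE BOUND FOR THE INVERSE FREE KRYLOV SUBSPACE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main convergence theorem of Golub and Ye for the inverse free Krylov subspace method. The theorem bounds the error after one outer iteration for a symmetric definite pencil $(A,B)$, provided that the current Rayleigh quotient lies strictly between the two smallest eigenvalues. Both the bound and the second order estimate of its remainder are read off from one identity and the triangle inequality, without perturbation theory. The hypotheses and constants are unchanged, and the remainder now has an explicit bound. An example shows that this last bound cannot be improved by a constant factor.

## 1 Introduction

The smallest eigenvalue of a large problem

$$Ax=\lambda Bx,\qquad A=A^T,\quad B=B^T>0,$$

can be computed without factoring a matrix, by working in Krylov subspaces of $A-\rho_kB$, where $\rho_k$ is the current approximation. Inner-outer iterations of this kind go back to Scott [10], whose method converges quadratically when the inner eigenvalue problem is solved exactly. Knyazev [5, Chapter 4], [6] gave explicit convergence estimates for such methods with finitely many inner steps. Golub and Ye [4] studied the version that minimizes the Rayleigh quotient on a Krylov subspace of fixed dimension. Their main result [4, Theorem 2] bounds the rate in terms of the spectrum of $A-\rho_kB$, and it is the basis of their preconditioning strategy.

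The method and its theory have since been extended to blocks [9] and to deflation [7], and accelerated variants are studied in [2, 3]. A succinct analysis exists for the preconditioned gradient iteration with a fixed step [1], but it concerns a different bound. For the Golub–Ye bound itself, the original proof is the simplest earlier one that we know. It has three parts: a perturbation theorem for pencils, a lemma that differentiates the smallest eigenvalue of $A-tB$ by analytic perturbation theory, and a term by term estimate of the Rayleigh quotient of a trial vector.

In this paper, we shall replace the three parts by one elementary lemma. We keep from [4] the trial vector, its splitting along the lowest eigenvector of $A-\rho_kB$, and the polynomial estimate of the remaining component. These devices are classical in Lanczos theory [8]. The simplification comes from splitting the *exact eigenvector of the pencil* in the same way and using a common normalization. At the trial vector, the lemma then gives the convergence bound in one line. At the exact eigenvector, it gives the remainder estimate by completing a square.

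Section 2 recalls the method, and Section 3 contains the proof and two consequences. An example follows in Section 4, and Section 5 closes with some remarks.

## 2 Basic Inverse Free Krylov Subspace Method

Let $A,B$ be real symmetric $n\times n$ matrices with $n\ge2$ and $B>0$, and let $\lambda_1\le\cdots\le\lambda_n$ be the eigenvalues of $(A,B)$. We write $\|\cdot\|$ for the 2-norm, and

$$\|x\|_B=(x^TBx)^{1/2},\qquad \rho(x)=\frac{x^TAx}{x^TBx}.$$

Fix $m\ge1$. Given $x_k\ne0$, set

$$\rho_k=\rho(x_k),\qquad C=A-\rho_kB,\qquad K_m=\{p(C)x_k:\ p\in\mathcal P_m\},$$

where $\mathcal P_m$ consists of the real polynomials of degree at most $m$. One outer iteration chooses $x_{k+1}\in K_m$ so that

$$\rho_{k+1}=\rho(x_{k+1})=\min_{0\ne x\in K_m}\rho(x). \tag{1}$$

The scaling of $x_k$ is immaterial. We denote the eigenvalues of $C$ by $\sigma_1\le\cdots\le\sigma_n$, and corresponding orthonormal eigenvectors by $u_1,\dots,u_n$.

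## 3 Convergence Analysis

Assume that $\lambda_1<\rho_k<\lambda_2$. The form $x^TCx=(\rho(x)-\rho_k)\|x\|_B^2$ is negative at an eigenvector for $\lambda_1$. On the hyperplane $B$-orthogonal to that eigenvector, it is at least $(\lambda_2-\rho_k)\|x\|_B^2$. The minimax principle therefore gives

$$\sigma_1<0<(\lambda_2-\rho_k)\lambda_{\min}(B)\le\sigma_2. \tag{2}$$

Put

$$u=\frac{u_1}{\|u_1\|_B},\qquad e=\rho_k-\lambda_1,\qquad d=-u^TCu=\frac{-\sigma_1}{u_1^TBu_1},\qquad c=\Big(\frac{\|B\|}{\sigma_2}\Big)^{1/2}.$$

Since $d=\rho_k-\rho(u)$ and $\rho(u)\ge\lambda_1$, we have $0<d\le e$. The Euclidean complement $u^\perp$ is invariant under $C$, and by (2) it carries the norm $\|w\|_C=(w^TCw)^{1/2}$.

**Lemma 1** *Assume $\lambda_1<\rho_k<\lambda_2$. Every $x\ne0$ with $\rho(x)\le\rho_k$ is a multiple of a vector $u+w$ with $w\perp u$. Moreover, for every $w\perp u$,*

$$\big(\rho_k-\rho(u+w)\big)\,\|u+w\|_B^2=d-\|w\|_C^2 \tag{3}$$

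*and, with either sign in the exponent,*

$$\|u+w\|_B^{\pm2}\ge1-2c\|w\|_C. \tag{4}$$

**Proof** If $\rho(x)\le\rho_k$, then $x^TCx\le0$, so $x\notin u^\perp$. Both sides of (3) equal $-(u+w)^TC(u+w)$. Finally, $s=\|u+w\|_B>0$ satisfies $|s-1|\le\|w\|_B\le c\|w\|_C$, and $s^{\pm2}\ge1\pm2(s-1)$ by convexity. $\square$

We can now prove the theorem of Golub and Ye. The explicit upper bound in (6) is an addition to their statement, which asserts $0\le\delta_k=O((\rho_k-\lambda_1)^2)$.

**Theorem 1** *Assume $\lambda_1<\rho_k<\lambda_2$, let $\rho_{k+1}$ be given by (1), and set*

$$\epsilon_m=\min_{p\in\mathcal P_m,\ p(\sigma_1)=1}\ \max_{i\ne1}|p(\sigma_i)|,\qquad \delta_k=\rho_k-\lambda_1+\frac{\sigma_1}{u_1^TBu_1}.$$

*Then*

$$\rho_{k+1}-\lambda_1\le(\rho_k-\lambda_1)\epsilon_m^2+2(\rho_k-\lambda_1)^{3/2}\epsilon_m\Big(\frac{\|B\|}{\sigma_2}\Big)^{1/2}+\delta_k \tag{5}$$

*and*

$$0\le\delta_k\le\frac{\|B\|}{\sigma_2}(\rho_k-\lambda_1)^2. \tag{6}$$

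*In particular, for a fixed pencil, $\delta_k=O((\rho_k-\lambda_1)^2)$ as $\rho_k\to\lambda_1$.*

**Proof** Note that $\delta_k=e-d\ge0$, and that $\epsilon_m\le1$ (take $p=1$).

Scale $x_k$ to the form $u+v$ with $v\perp u$. By (3), $\|v\|_C^2=d$. If $q$ attains $\epsilon_m$, then $K_m$ contains $q(C)x_k=u+w$, where $w=q(C)v\perp u$. Expanding $v$ in $u_2,\dots,u_n$ shows that $\|w\|_C\le\epsilon_m\|v\|_C=\epsilon_m\sqrt d$. Hence, by (1), (3) and (4),

$$\rho_k-\rho_{k+1}\ \ge\ \frac{(1-\epsilon_m^2)\,d}{\|u+w\|_B^2}\ \ge\ (1-\epsilon_m^2)\,d\,\big(1-2c\epsilon_m\sqrt d\big)\ \ge\ d-\epsilon_m^2d-2c\epsilon_md^{3/2}. \tag{7}$$

Subtracting from $e$ and using $d\le e$ gives (5).

Next, scale an eigenvector of $(A,B)$ for $\lambda_1$ to the form $u+z$ with $z\perp u$, and let $t=\|z\|_C$. By (3) and (4),

$$d\ =\ t^2+e\|u+z\|_B^2\ \ge\ t^2+e-2cet\ =\ e-c^2e^2+(t-ce)^2. \tag{8}$$

Thus $e-d\le c^2e^2$, which is (6). By (2), $\sigma_2$ stays bounded away from zero as $\rho_k\to\lambda_1$, and the last assertion follows. $\square$

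This completes the proof of [4, Theorem 2]. We add two consequences. First, inserting (6) turns the right side of (5) into a perfect square.

**Corollary 1** *If $\lambda_1<\rho_k<\lambda_2$, then*

$$\frac{\rho_{k+1}-\lambda_1}{\rho_k-\lambda_1}\le\left(\epsilon_m+\sqrt{\frac{\|B\|(\rho_k-\lambda_1)}{\sigma_2}}\right)^2.$$

This factor may exceed one when $\rho_k$ is far from $\lambda_1$. If the triangle inequality is used without the convexity step, the same argument gives a factor below one on the whole interval. Explicit nonasymptotic estimates of this kind go back to Knyazev [5, 6]. We have not compared ours with his statements and proofs in detail, and we claim no priority for (6) or the two corollaries as estimates.

**Corollary 2** *If $\lambda_1<\rho_k<\lambda_2$, then*

$$\frac{\rho_{k+1}-\lambda_1}{\rho_k-\lambda_1}\le\Big(\frac{\epsilon_m+\eta}{1+\epsilon_m\eta}\Big)^2<1,\qquad\text{where}\quad \eta=\left(\frac{\|B\|(\rho_k-\lambda_1)}{\sigma_2+\|B\|(\rho_k-\lambda_1)}\right)^{1/2}.$$

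**Proof** Keep the notation of the preceding proof. The triangle inequality, the Cauchy–Schwarz inequality and the first equality in (8) give

$$1\le\|u+z\|_B+ct\le(e^{-1}+c^2)^{1/2}d^{1/2}.$$

So $e/d\le1+c^2e=1/(1-\eta^2)$. Also, $c\sqrt e=\eta/\sqrt{1-\eta^2}$. Using $\|u+w\|_B\le1+c\epsilon_m\sqrt d$ in the first inequality of (7), we obtain

$$\frac{\rho_k-\rho_{k+1}}{e}\ge\frac{1-\epsilon_m^2}{\big(\sqrt{e/d}+\epsilon_mc\sqrt e\big)^2}\ge\frac{(1-\epsilon_m^2)(1-\eta^2)}{(1+\epsilon_m\eta)^2}=1-\Big(\frac{\epsilon_m+\eta}{1+\epsilon_m\eta}\Big)^2.$$

The right side is positive, because $\eta<1$ and the choice $p(\xi)=(\sigma_n-\xi)/(\sigma_n-\sigma_1)$ shows that $\epsilon_m<1$. $\square$

## 4 An Example

In this section, we show that equality can hold in (5) and that the constant in (6) is best possible.

**Example 1:** For $a>0$, $0<\tau<1$ and $b=\sqrt{\tau(1-\tau)}$, let

$$A=\begin{pmatrix}-a&0&0\\0&1&0\\0&0&1\end{pmatrix},\qquad B=\begin{pmatrix}\tau&b&0\\b&1&0\\0&0&1\end{pmatrix},\qquad x_k=\begin{pmatrix}1\\0\\\sqrt a\end{pmatrix}.$$

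Then $B>0$, $\|B\|\le1+\tau$ and $\rho_k=0$, and the inertia of $A$ gives $\lambda_1<\rho_k<\lambda_2$. Since $C=A$, we have $\sigma_2=\sigma_3=1$ and $\epsilon_m=0$. The space $K_m$ is spanned by the first and third coordinate vectors, so $\rho_{k+1}=-a/\tau$. Therefore $\rho_{k+1}-\lambda_1=\delta_k$, and (5) is an equality.

The equation $\det(A+eB)=0$ reduces to $(\tau e-a)(1+e)=e^2\tau(1-\tau)$. Hence

$$\delta_k=e-\frac a\tau=\frac{1-\tau}{1+e}\,e^2\ \ge\ \frac{1-\tau}{(1+\tau)(1+e)}\cdot\frac{\|B\|}{\sigma_2}\,e^2 .$$

For fixed $\tau$, we have $e\to0$ as $a\to0$. Letting $\tau\to0$ afterwards shows that the right side of (6) cannot be multiplied by any absolute constant smaller than one.

## 5 Concluding Remarks

We have derived the Golub–Ye theorem, under its original hypothesis $\lambda_1<\rho_k<\lambda_2$, by evaluating the identity (3) at three vectors: the current iterate, its polynomial image and the exact eigenvector. The only outside facts used are the spectral theorem and the minimax principle.

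The results also cover the preconditioned method of [4], which is the basic method applied to $(L^{-1}AL^{-T},L^{-1}BL^{-T})$ for a nonsingular $L$. In that case $\|B\|$, $\sigma_i$, $u_1$ and $\epsilon_m$ refer to the transformed pencil. If $L$ changes with $k$, the remainder need not be uniformly of second order, but (5) and (6) remain valid at every step.
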